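\documentclass[oneside,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}

\title[Linear Statistics of Zeros of High Derivatives]
{Complex Interlacing and the Common Fluctuations of Zeros of
Random Polynomials and Their High Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 30C15, 60F05; secondary: 60B20, 60F15}

\begin{abstract}
Let the zeros of a polynomial of degree $n$ lie in a compact convex set $K$,
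and let $f$ be holomorphic near $K$. We show that the sums of $f$ over these
zeros and over the zeros of the $k$th derivative differ by $kf(c)$, for any
$c\in K$, up to an error of at most $\frac74k\int_{\partial K}|f'|\,|dz|$.
This extends a theorem of Hu and Chang on random polynomials to derivatives
of growing order and to zeros that are not confined to a strip.
We then consider random zeros in a fixed compact convex set, with smooth test
functions that are harmonic in its interior (all smooth functions, if the set
is a segment). If these linear statistics have limit laws after centering and
a common scaling, then the suitably centered statistics of the $k$th
derivative have the same limit laws for every $k=o(n)$. The scale and the
dependence among the zeros are arbitrary, and the range of $k$ is optimal.
Under a law of large numbers and a second moment bound on the logarithmic
potential, we also treat unbounded convex sets and $k/n\to t<1$.
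\end{abstract}

\maketitle

\section{Introduction}

Let $p_n$, $n\ge1$, be random monic polynomials on a common probability space,
with $\deg p_n=n$. The randomness may be placed in the zeros, in the
coefficients, or in a matrix whose characteristic polynomial is $p_n$.
Write $Z^{(n)}_j$ for the zeros of $p_n$ and $X^{n,k}_j$ for those of
$p_n^{(k)}$, with multiplicity. We wish to compare the linear statistics
\[
L_n(f)=\sum_{j=1}^n f(Z^{(n)}_j)\qquad\text{and}\qquad
L_n^{(k)}(f)=\sum_{j=1}^{n-k}f(X^{n,k}_j),\quad 1\le k<n.
\]
A bar, as in $\bar L_n(f)=L_n(f)-\E L_n(f)$, denotes centering, and $\mu_n$ is
the empirical probability measure of the zeros of $p_n$.

For real zeros, interlacing bounds $L_n(f)-L_n^{(1)}(f)$ in terms of the
size and the total variation of $f$. For complex zeros one has the
Gauss--Lucas theorem and the majorization theorem of Malamud \cite{mal} and
Pereira \cite{per}, which gives a one-sided inequality for convex $f$.
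The complex Rolle theorems surveyed in \cite{ny} concern the number of zeros
and the variation of the argument.

The probabilistic theory began with independent and identically distributed
(i.i.d.) zeros. Pemantle and Rivin \cite{pr}, and Kabluchko \cite{k} in full
generality, showed that the critical points have the same limiting
distribution as the zeros. Angst, Nguyen and Poly \cite{anp} reached
$k=o(n/\log n)$ for large classes of laws, and Zhu \cite{zhu} reached $k=o(n)$
for all laws; see \cite{j,or2} for $k$ proportional to $n$. Central limit
theorems for i.i.d.\ zeros were obtained by O'Rourke and Williams \cite{ow}
when $k=1$, and by Arizmendi, Campbell and Fujie \cite{acf} when the zeros are
real and $n-k$ is fixed.

Laws of large numbers for random coefficients and for random matrices can be
found in \cite{kz,or}. Sodin \cite{so} described the fluctuations of the
interlacing pair formed by the eigenvalues of a Wigner matrix and the critical
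points of its characteristic polynomial. Jalowy and Marynych \cite{jm}
recently showed that, for zeros on the negative half-line, a functional limit
theorem for the zeros yields one for the logarithms of the coefficients.
As the coefficients are the numbers $p_n^{(k)}(0)/k!$, theirs is the closest
result we know to Theorem~\ref{t3} below.

Our starting point is the principle of Hu and Chang \cite{hc} that limit
theorems for $L_n(f)/a_n$ pass to the derivatives, whatever the model. They
assume that $k$ is fixed, that $|\Im Z_j^{(n)}|\le C_0$, that $a_n\to\infty$
and $\max_j|Z^{(n)}_j|=o(a_n)$, and that $f$ satisfies a Fourier condition
which makes it holomorphic for $|\Im z|<3C_0$. They note that their results
miss the central limit theorems of random matrix theory, and suggest that the
right hypotheses should concern centered quantities.
The aim of this paper is to prove such a principle for the optimal range of
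$k$: this is $k=o(a_n)$ before centering and $k=o(n)$ after centering, where
in the second case the scale $a_n$ may be bounded or even tend to zero.

We need some notation. For a nonempty closed convex set $K$, let
$d(z)=\operatorname{dist}(z,K)$. If $K$ is compact, put
\[
V_K(f)=\int_{\partial K}|f'(z)|\,|dz|,
\]
where the boundary of a segment is traversed twice. Let $\T(K)$ be the space
of $f\in C^\infty(\C)$ such that $\Delta f$ and all its derivatives vanish on
$K$. If $K$ has interior points, this just says that $f$ is harmonic in the
interior. If $K$ is a real interval, every smooth $f$ on $K$ extends to a
member of $\T(K)$: use Borel's lemma to prescribe the Taylor series
$\sum_m f^{(m)}(x)(iy)^m/m!$ in $y$.

Let $a_n$ be positive numbers. The following assumptions are used separately.
The set $K$ in them is not random.

\smallskip
{\bf A1}. There is a constant $C_0\ge0$ with $|\Im Z^{(n)}_j|\le C_0$ a.s.\
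for all $n$ and $j$.

\smallskip
{\bf A2}. A compact convex set $K$ contains all zeros of $p_n$ with
probability tending to one. For each $\varphi\in\T(K)$ there are constants
$c_n(\varphi)$ such that the sequence $(L_n(\varphi)-c_n(\varphi))/a_n$ is
tight.

\smallskip
{\bf A3}. A compact convex set $K$ contains all zeros a.s. For some
$r\in[1,\infty)$ and each $\varphi\in\T(K)$, the sequence
$\bar L_n(\varphi)/a_n$ is bounded in $L^r$.

\smallskip
{\bf A4}. A closed convex set $K\ne\C$ contains all zeros a.s., $a_n=o(n)$,
and $\mu_n$ converges weakly in probability to a nonrandom probability measure
$\mu$. Moreover $\log|p_n(z)|$ is integrable for $z\notin K$, and a.s.
\begin{equation}\label{A4}
\bigl|\log|p_n(z)|-\E\log|p_n(z)|\bigr|\le \xi_n\,a_n\,W(d(z))
\quad\text{for all }z\notin K.
\end{equation}
Here $W:(0,\infty)\to[1,\infty]$ is nonrandom and nonincreasing, and the random
variables $\xi_n\ge1$ satisfy $\sup_n\E\xi_n^2<\infty$.

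\smallskip
The first theorem is a form of interlacing for complex zeros.

\begin{theorem}\label{t1}
{\rm(a)} Let $K$ be any compact convex set containing the zeros of $p_n$, for
instance their convex hull. If $f$ is holomorphic near $K$ and $c\in K$, then
\begin{equation}\label{main}
\bigl|L_n(f)-L_n^{(k)}(f)-kf(c)\bigr|\le\tfrac74\,k\,V_K(f),\qquad 1\le k<n.
\end{equation}

{\rm(b)} Assume {\bf A1} with $C_0>0$. Let $f$ be bounded and continuous for
$|\Im z|\le C_0$ and holomorphic for $|\Im z|<C_0$, with
$B(f)=\sup_{|y|<C_0}\int_\R|f'(x+iy)|\,dx<\infty$. Then a.s., for all $b\ge1$
and $1\le k<n$,
\begin{equation}\label{strip}
\bigl|L_n(f(\cdot/b))-L_n^{(k)}(f(\cdot/b))\bigr|
\le k\bigl(\|f\|_\infty+\tfrac72B(f)\bigr).
\end{equation}
If $C_0=0$, the same holds for every $f$ of finite total variation $B(f)$ on
$\R$. Consequently, if $k_n=o(a_n)$, $b_n\ge1$, and $L_n(f(\cdot/b_n))/a_n$
converges a.s., in probability, in $L^r$ or in distribution, then
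$L_n^{(k_n)}(f(\cdot/b_n))/a_n$ has the same limit in the same sense.
This is also true of the centered statistics.
\end{theorem}

After centering, the order of the derivative is no longer tied to the scale.

\begin{theorem}\label{t2}
Let $1\le k_n<n$.

{\rm(a)} Under {\bf A2}, for every $f\in\T(K)$ there are constants $m_n$ such
that
\[
\frac{n}{k_n}\cdot\frac{L_n^{(k_n)}(f)-L_n(f)-m_n}{a_n}
\]
is tight. In particular, if $k_n=o(n)$ and $(L_n(f)-c_n(f))/a_n$ has a limit
law, then $(L_n^{(k_n)}(f)-c_n(f)-m_n)/a_n$ has the same limit law.

{\rm(b)} Under {\bf A3}, for every $f\in\T(K)$ there is a constant $C$ such
that
\[
\bigl\|\bar L_n^{(k)}(f)-\bar L_n(f)\bigr\|_{L^r}\le C\,\frac kn\,a_n
\qquad\text{for all }1\le k<n.
\]
\end{theorem}

The third theorem allows unbounded zeros, almost sure limits, and $k$
proportional to $n$. Assume {\bf A4} and let
$g(w)=\int(w-\zeta)^{-1}\mu(d\zeta)$. For $z\notin K$ let $z^*$ be the nearest
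point of $K$, and let $H_z$ be the half-plane $\{w:\Re[(w-z)/(z-z^*)]\ge0\}$.
Note that $d(w)\ge d(z)$ on $H_z$. We shall see that for $0\le t<1$ the
equation
\begin{equation}\label{sub}
\omega=z+t/g(\omega)
\end{equation}
has exactly one solution $\omega_t(z)$ in $H_z$. This is the subordination
equation for free convolution powers, which is known to govern the limiting
zero distribution of high derivatives \cite{st,hk,mr}.

Fix $c\in K$ and put $\ell(z,\zeta)=\log|z-\zeta|-\log|z-c|$. Call a function
$f$ on $K$ \emph{admissible} if
$f(\zeta)=f(c)+\int\ell(z,\zeta)\,\lambda(dz)$ for a complex measure $\lambda$
on $\C\setminus K$ with
\[
\int\bigl[W(d(z)/2)+\log^+(1/d(z))\bigr]\,|\lambda|(dz)<\infty .
\]
In that case define
\[
f_t(\zeta)=f(c)+\int\ell(\omega_t(z),\zeta)\,\lambda(dz),
\qquad\text{so that } f_0=f.
\]
Both integrals converge, because $|\ell(z,\zeta)|\le\log(1+|\zeta-c|/d(z))$.

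\begin{theorem}\label{t3}
Assume {\bf A4}, let $f$ be admissible, and let $k_n/n\to t\in[0,1)$. Then
\[
\frac{\bar L_n^{(k_n)}(f)-\bar L_n(f_t)}{a_n}\longrightarrow0\qquad\text{in }L^1 .
\]
The convergence also holds a.s.\ if $\mu_n\to\mu$ a.s.\ and
$\sup_n\xi_n<\infty$ a.s.

Furthermore, {\bf A3} with $r=2$ implies \eqref{A4}, with a weight $W$ for
which every $f\in\T(K)$ is admissible.
\end{theorem}

Here is an application with $a_n=1$.

\begin{corollary}\label{wig}
Let $p_n$ be the characteristic polynomial of the real symmetric matrix
$n^{-1/2}(x_{jl})_{j,l\le n}$. Suppose the $x_{jl}$, $j\le l$, are independent,
centered and subgaussian, with one fixed law of variance $2$ on the diagonal
and one fixed law of variance $1$ and fourth cumulant $\kappa_4$ off it.
Let $k_n/n\to t\in[0,1)$, let $f\in C_c^\infty(\R)$ be real, and write
$f(2\sqrt{1-t}\cos\theta)=\sum_{m\ge0}\beta_m\cos m\theta$. Then
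$\bar L_n^{(k_n)}(f)$ converges in distribution to a centered normal law with
variance
\[
\frac12\sum_{m\ge1}m(1-t)^m\beta_m^2+\frac{\kappa_4}2(1-t)^2\beta_2^2 .
\]
\end{corollary}

\begin{remark}
The ranges of $k$ cannot be enlarged. For $f=1$ we have
$L_n(f)-L_n^{(k)}(f)=k$, so $k_n=o(a_n)$ is needed before centering. For
$f(z)=z$ we have $L_n^{(k)}(f)=(1-k/n)L_n(f)$, so the rate $k/n$ in
Theorem~\ref{t2} is attained and $k_n=o(n)$ is needed for a common limit.
The example $p_n=z^n$, $K=[0,1]$, $f(z)=z$, $c=1$ shows that $\frac74$ in
\eqref{main} cannot be replaced by a number below $\frac12$.
\end{remark}

\begin{remark}
Harmonicity is necessary. If a continuous $f$ is not harmonic in the interior
of $K$, its mean over some circle $|z-a|=\rho$ in $K$ differs from $f(a)$. For
$p_n=(z-a)^n-\rho^n$ the difference $L_n(f)-L_n^{(1)}(f)$ is then of order $n$.
Thus the strip of holomorphy in Theorem~\ref{t1}(b) cannot be narrowed.
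Choosing between this polynomial and $(z-a)^n$ by a fair coin, with $a_n=n$,
shows that Theorem~\ref{t2} fails for such an $f$ too. The results quoted above
for i.i.d.\ zeros in the plane use independence to handle non-harmonic test
functions, and are not contained in ours.
\end{remark}

Section 2 contains the deterministic comparison inequalities. The theorems
and the corollary are deduced from them in Section 3, which ends with two
remarks.

\section{Comparison inequalities}

We begin by comparing two polynomials. Let $K\neq\C$ be closed and convex, and
let $p,q$ be monic of degree $n$ with zeros in $K$. For $0\le j<n$ and $\eta>0$
put
\[
U_j=\log\bigl|p^{(j)}/q^{(j)}\bigr|,\qquad M(\eta)=\sup_{d(z)\ge\eta}|U_0(z)|<\infty .
\]
By the Gauss--Lucas theorem, $U_j$ is harmonic off $K$. The next statement is a
form of de Bruijn's extension of Bernstein's inequality. We include the short
proof.

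\begin{proposition}[de Bruijn \cite{db}]\label{deb}
If $d(z)\ge\eta$, then $|U_j(z)|\le M(\eta)$ for all $j<n$.
\end{proposition}

\begin{proof}
If $|\tau|>e^{M(\eta)}$, then $p-\tau q$ has degree $n$ and its zeros lie in the
convex set $\{d<\eta\}$. So do the zeros of $p^{(j)}-\tau q^{(j)}$. Hence
$U_j\le M(\eta)$ on $\{d\ge\eta\}$. Now exchange $p$ and $q$.
\end{proof}

For the next two lemmas, fix $z\notin K$ and write $M=M(d(z)/2)$. In their
proofs we make the complex affine change of variable that sends $z^*$ to $0$
and $z$ to $i$. It preserves the functions $U_j$ and equation \eqref{sub}.
Afterwards $K\subset\{\Im w\le0\}$, $H_z=\{\Im w\ge1\}$, and $|U_j|\le M$ for
$\Im w\ge\frac12$. Put
\[
G_j=\frac{p^{(j+1)}}{p^{(j)}},\qquad \tilde G_j=\frac{q^{(j+1)}}{q^{(j)}},\qquad
D_j=G_j-\tilde G_j=\partial_xU_j-i\partial_yU_j .
\]
Let $X$ run over the zeros of $p^{(j)}$. For $\Im w\ge1$ we have
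\begin{gather}
\sum_X|w-X|^{-2}\le-\Im G_j(w)\le|G_j(w)|,\label{pos}\\
|D_j(w)|+|D_j'(w)|\le C_1M,\label{der}\\
U_{j+1}(w)-U_j(w)=\log|G_j(w)/\tilde G_j(w)|.\label{step}
\end{gather}
Here $C_1$ is an absolute constant, and \eqref{der} is the interior derivative
estimate for the bounded harmonic function $U_j$.

\begin{lemma}\label{rate}
If $K$ is compact and $1\le k<n$, then, with an absolute constant $C$,
\[
|U_k(z)-U_0(z)|\le C\,\frac kn\Bigl(1+\frac{\operatorname{diam}K}{d(z)}\Bigr)^2M .
\]
\end{lemma}

\begin{proof}
Let $R=1+\operatorname{diam}K/d(z)$. After the change of variable, $K$ lies
within distance $R$ of $i$. By \eqref{pos} and its analogue for $q$, both
$|G_j(i)|$ and $|\tilde G_j(i)|$ are at least $(n-j)/R^2$. So \eqref{der} and
\eqref{step} give $|U_{j+1}(i)-U_j(i)|\le C_1MR^2/(n-j)$. If $k\le n/2$, sum
over $j<k$. If $k>n/2$, use $|U_k(i)-U_0(i)|\le2M$.
\end{proof}

To leading order, one differentiation shifts the argument of $U_j$ by $1/G_j$.
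The next lemma follows these shifts. Proposition~\ref{deb} is what keeps the
errors from growing along the way.

\begin{lemma}\label{flow}
Let $p_n$ be nonrandom monic polynomials of degree $n$ with zeros in $K$, where
$n$ may run through a subsequence. Suppose that $\mu_n$ converges weakly to a
probability measure $\mu$ and that $k_n/n\to t\in[0,1)$. Then \eqref{sub} has a
unique solution $\omega=\omega_t(z)$ in $H_z$. It is a Borel function of $z$,
and
\begin{equation}\label{contr}
t\int|\omega-\zeta|^{-2}\mu(d\zeta)<|g(\omega)|^2 .
\end{equation}
There are $\varepsilon_n\to0$, $C$ and $n_0$, which may depend on $z$, $(p_n)$
and $(k_n)$, such that for $n\ge n_0$, $p=p_n$ and every $q$ as above,
\begin{equation}\label{transport}
|U_{k_n}(z)-U_0(\omega_t(z))|\le\varepsilon_nM+CM^2/n .
\end{equation}
\end{lemma}

\begin{proof}
Write $k=k_n$.

\emph{Step 1: uniqueness.} Let $I(\omega)$ be the integral in \eqref{contr}.
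For $\Im\omega\ge1$ we have $-\Im g(\omega)\ge I(\omega)\Im\omega>0$. Taking
imaginary parts in \eqref{sub} gives
$\Im\omega\ge1+tI(\omega)|g(\omega)|^{-2}\Im\omega$, which proves \eqref{contr}.
Two distinct solutions would satisfy
\[
g(\omega_1)g(\omega_2)=t\int\frac{\mu(d\zeta)}{(\omega_1-\zeta)(\omega_2-\zeta)} .
\]
This contradicts \eqref{contr} and the Cauchy--Schwarz inequality.

\emph{Step 2: a lower bound for $\Gamma=G_k(i)$.} For $\Im w>0$ let
$\theta_j(w)=\sum_X\Arg(w-X)$. Then
\[
\theta_j-\theta_{j+1}=-\Arg G_j\in(0,\pi),
\]
since both sides are continuous, agree modulo $2\pi$, and tend to $\pi/2$ as
$w\to\infty$ along the imaginary axis. For $R>0$ put
\[
\Theta_j=\theta_j(-R+i)-\theta_j(R+i)=\int_{-R}^R-\Im G_j(x+i)\,dx .
\]
It follows that $\Theta_k\ge\Theta_0-\pi k$. Now $\Theta_0/n$ converges to the
$\mu$-average of the angle under which $[-R+i,R+i]$ is seen, and this average
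tends to $\pi$ as $R\to\infty$. Fix $R$ for which it exceeds $\pi t$. Then
$\liminf\Theta_k/n>0$. Harnack's inequality for the positive harmonic function
$-\Im G_k$ on the upper half-plane gives $\gamma>0$ such that
$|\Gamma|\ge\gamma n$ for large $n$. We may therefore assume that
$1+2k/|\Gamma|\le|\Gamma|/2$. Implied constants below depend only on $\gamma$.

\emph{Step 3: the shifts.} Let $\Im w\ge1$ and $s=1/G_j(w)$, so that $\Im s>0$.
From $G_{j+1}=G_j+G_j'/G_j$ and \eqref{pos} we get
\begin{equation}\label{two}
\begin{gathered}
|G_{j+1}(w)-G_j(w)|\le1,\\
|G_j(w+s)-G_{j+1}(w)|=\Bigl|\sum_X\frac{s^2}{(w-X)^2(w+s-X)}\Bigr|\le|s| .
\end{gathered}
\end{equation}
Set $w_k=i$, and for $j=k-1,\dots,0$ set $s_j=1/G_j(w_{j+1})$ and
$w_j=w_{j+1}+s_j$. These points lie in $H_z$ and do not depend on $q$. Downward
induction on $j$, using the two bounds of \eqref{two} in turn, gives
\[
\Bigl|\frac1{s_j}-\Gamma\Bigr|\le1+\frac{2k}{|\Gamma|},\qquad
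|s_j|\le\frac2{|\Gamma|},\qquad
|G_j(w_j)-\Gamma|\le\frac{2(k-j)}{|\Gamma|}.
\]
Hence $s_j=1/\Gamma+O(n^{-2})$, and
\[
w_0=i+k/\Gamma+O(1/n),\qquad G_0(w_0)=\Gamma+O(1).
\]
In particular $w_0$ stays bounded. Since $G_0/n\to g$ locally uniformly in the
upper half-plane, every limit point of $w_0$ solves \eqref{sub}. So a solution
exists, and $w_0\to\omega_t(z)$ by Step 1. In the original variable,
$\omega_t(z)=\lim\,[z+kp_n^{(k)}(z)/p_n^{(k+1)}(z)]$, which is Borel in $z$.

\emph{Step 4: proof of \eqref{transport}.} Suppose first that
$4C_1M\le|\Gamma|$. Then $y_j=s_jD_j(w_{j+1})$ satisfies $|y_j|\le\frac12$ and
$y_j=O(M/n)$. By \eqref{step}, \eqref{der} and Taylor's formula,
\begin{align*}
U_{j+1}(w_{j+1})-U_j(w_{j+1})&=-\log|1-y_j|=\Re y_j+O(M^2/n^2),\\
U_j(w_j)-U_j(w_{j+1})&=\Re y_j+O(M/n^2).
\end{align*}
Subtracting and summing over $j<k$, we obtain
\[
U_k(i)-U_0(w_0)=O\bigl((M+M^2)/n\bigr).
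\]
If $4C_1M>|\Gamma|$, the same bound holds because the left side is at most
$2M=O(M^2/n)$ in modulus. Finally,
$|U_0(w_0)-U_0(\omega_t(z))|\le C_1M|w_0-\omega_t(z)|$ by \eqref{der}.
\end{proof}

We turn to the comparison of one polynomial with its derivative. Convexity
bounds the argument of $p'/p$ on $\partial K$, but not its modulus. We
therefore subtract a complex conjugate, as is done with double layer potentials
on convex sets (see \cite{cp}). The conjugate term is then moved by reflection
to the medial axis of $K$, where the contributions of different sides nearly
cancel.

\begin{lemma}\label{poly}
Let $K$ be a convex polygon whose interior contains the zeros of a nonconstant
polynomial $p$. Let $v_j$ be its vertices and $\alpha_j$ the exterior angles.
If $f$ is holomorphic near $K$, then
\[
\Bigl|\sum_{p(Z)=0}f(Z)-\sum_{p'(X)=0}f(X)-\sum_j\frac{\alpha_j}{2\pi}f(v_j)\Bigr|
\le\frac54V_K(f).
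\]
\end{lemma}

\begin{proof}
\emph{Step 1: a boundary integral.} Number the vertices counterclockwise. Let
$S_j$ be the side from $v_{j-1}$ to $v_j$, and let $u_j\in\C$ be its outward
unit normal, so that $u_{j+1}=e^{i\alpha_j}u_j$. Let
$h_j(z)=\Re[\bar u_j(v_j-z)]$ be the signed distance to the line through $S_j$;
it is positive inside $K$. For $G=p'/p$ and $h_j(z)\le0$,
\begin{equation}\label{half}
\Re[u_jG(z)]=\sum_Z\frac{h_j(Z)-h_j(z)}{|z-Z|^2}
>|h_j(z)|\sum_Z\frac1{|z-Z|^2}.
\end{equation}
So the principal logarithm $\psi_j=\Log(u_jG)$ is holomorphic near
$\{h_j\le0\}$, and $|\Im\psi_j|<\pi/2$. It follows that
$\psi_{j+1}(v_j)-\psi_j(v_j)=i\alpha_j$. Since $\psi_j'=p''/p'-p'/p$, the
residue theorem and an integration by parts on each side give
\[
\sum_Zf(Z)-\sum_Xf(X)=\sum_j\frac{\alpha_j}{2\pi}f(v_j)
+\frac1{2\pi i}\sum_j\int_{S_j}f'\psi_j\,dz .
\]
We must bound $\sum_j\int_{S_j}f'\psi_j\,dz$ by $\frac{5\pi}2V_K(f)$.

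\emph{Step 2: reflection.} The map $z\mapsto z+2h_j(z)u_j$ is the reflection in
the line through $S_j$. Hence
\[
\phi_j(z)=\overline{\psi_j(z+2h_j(z)u_j)}
\]
is holomorphic near $K$. On $S_j$ we have $|\psi_j-\phi_j|=2|\Im\psi_j|<\pi$.

The convex polygons $K_j=\{z\in K:h_j(z)=\min_lh_l(z)\}$ tile $K$. The boundary
of $K_j$ consists of $S_j$ and the segments $E_{jl}=K_j\cap K_l$, $l\ne j$; we
discard those that are empty or single points. Apply Cauchy's theorem to
$f'\phi_j$ on each $K_j$. Every $E_{jl}$ is traversed twice, in opposite
directions, so
\begin{equation}\label{cells}
\Bigl|\sum_j\int_{S_j}f'\psi_j\,dz\Bigr|\le\pi V_K(f)
+\sum_{j<l}\int_{E_{jl}}|f'|\,|\phi_j-\phi_l|\,|dz| .
\end{equation}

\emph{Step 3: the jumps.} We claim that
\begin{equation}\label{jump}
|\phi_j-\phi_l|\le\tfrac{3\pi}2|u_j-u_l|\quad\text{on }E_{jl}.
\end{equation}
For nonzero complex numbers $A,B$,
\begin{equation}\label{log}
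|\Log(A/B)|\le\frac\pi2\,\frac{|A-B|}{|AB|^{1/2}} .
\end{equation}
Indeed, if $\Log(A/B)=x+iy$, then $|y|\le\pi$ and
\[
\frac{|A-B|^2}{|AB|}=4\sinh^2\frac x2+4\sin^2\frac y2\ge\frac4{\pi^2}(x^2+y^2).
\]
Take $z\in E_{jl}$ with $h=h_j(z)=h_l(z)>0$. Put $a=z+2hu_j$ and $b=z+2hu_l$.
By the Cauchy--Schwarz inequality and \eqref{half},
\[
|G(a)-G(b)|\le\sum_Z\frac{2h|u_j-u_l|}{|a-Z|\,|b-Z|}
\le2|u_j-u_l|\,|G(a)G(b)|^{1/2}.
\]
Thus \eqref{log} gives $|\Log(G(a)/G(b))|\le\pi|u_j-u_l|$, and also
$|\Log(u_j/u_l)|\le\frac\pi2|u_j-u_l|$. The sum of these two logarithms is a
logarithm of $u_jG(a)/(u_lG(b))$. So is $\psi_j(a)-\psi_l(b)$, and the latter
has the least modulus, because its imaginary part lies in $(-\pi,\pi)$. This
proves \eqref{jump}.

\emph{Step 4: summing the jumps.} For $\epsilon>0$ the function
$F=(|f'|^2+\epsilon)^{1/2}$ is smooth and subharmonic near $K$. Let
$\partial_N$ be the outward normal derivative. Green's identity gives
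\[
0\le\int_{K_j}h_j\,\Delta F\,dA
=\int_{\partial K_j}(h_j\,\partial_NF-F\,\partial_Nh_j)\,|dz| .
\]
On $S_j$ we have $h_j=0$ and $\partial_Nh_j=-1$. On $E_{jl}$ we have $h_j=h_l$,
and the outward normal of $K_j$ points along $\nabla(h_j-h_l)=u_l-u_j$. When we
sum over $j$, the terms containing $\partial_NF$ cancel. Letting
$\epsilon\to0$, we find
\[
\sum_{j<l}|u_j-u_l|\int_{E_{jl}}|f'|\,|dz|\le V_K(f).
\]
With \eqref{jump}, this bounds the right side of \eqref{cells} by
$\frac{5\pi}2V_K(f)$.
\end{proof}

\section{Proofs and concluding remarks}

\begin{proof}[Proof of Theorem~\ref{t1}]
(a) First let $K$ be a polygon with the zeros in its interior. The closed curve
$f(\partial K)$ has length $V_K(f)$, so the maximum principle gives
$|f(v_j)-f(c)|\le\frac12V_K(f)$. As $\sum_j\alpha_j=2\pi$, Lemma~\ref{poly}
yields \eqref{main} for $k=1$.

For general $K$, take convex polygons $Q_m$ that decrease to $K$ and contain it
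in their interiors. By Crofton's formula, $V_K(f)$ is a constant multiple of
the integral of $|f'(a)|+|f'(b)|$ over all lines meeting $K$, where $[a,b]$ is
the chord that $K$ cuts from the line. The chords of $Q_m$ decrease to those of
$K$, so $V_{Q_m}(f)\to V_K(f)$ by dominated convergence. This settles $k=1$.
For general $k$, apply this case to $p_n,p_n',\dots,p_n^{(k-1)}$, whose zeros
all lie in $K$, and add.

(b) Let $C_0>0$ and $b>1$. Apply (a) to $f(\cdot/b)$ and the rectangle
$[-R,R]\times[-C_0,C_0]$, with $R$ large. The horizontal sides contribute at
most $2B(f)$ to $V_K$. Since $|f'|$ is integrable over the strip, the
contribution of the vertical sides tends to zero along a sequence $R\to\infty$.
This proves \eqref{strip} for $b>1$, and $b=1$ follows by continuity.

If $C_0=0$, the zeros $x_j$ and the critical points $y_j$ satisfy
$x_1\le y_1\le x_2\le\dots\le x_n$. Hence
$|f(x_1)+\sum_j(f(x_{j+1})-f(y_j))|\le\|f\|_\infty+B(f)$, and we iterate.

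In both cases the two normalized statistics, centered or not, differ by at most
a nonrandom quantity that tends to zero.
\end{proof}

To use Lemma~\ref{rate}, we must pass from bounds for each test function to a
uniform bound for the potential. The next lemma does this in the manner of the
tightness criteria for nuclear spaces \cite{mi}. We regard $\T(K)$ as a closed
subspace of the Fr\'echet space $C^\infty(\C)$.

\begin{lemma}\label{net}
Let $K$ be compact and convex, and let $\|\cdot\|$ be a continuous seminorm on
$\T(K)$. There are $\varphi_1,\varphi_2,\ldots\in\T(K)$ with
$\sum_j\|\varphi_j\|\le1$, and constants $C,N$, such that every real signed
measure $\sigma$ on $K$ with $\sigma(K)=0$ satisfies
\[
\Bigl|\int\log|w-\zeta|\,\sigma(d\zeta)\Bigr|
\le C\max\{1,d(w)^{-N}\}\,\sup_j\Bigl|\int\varphi_j\,d\sigma\Bigr|,\qquad w\notin K.
\]
\end{lemma}

\begin{proof}
The seminorm is dominated by a multiple of the $C^m$ norm on some disc, for
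some $m$. Fix a smooth $\chi$ with $\chi(w)=0$ for $|w|\le\frac12$ and
$\chi(w)=1$ for $|w|\ge\frac34$. For each $\eta=1,\frac12,\frac14,\dots$, cover
the convex curve $\{d=\eta\}$ by $O(1/\eta)$ discs of radius $\eta/8$ centered
on it. For each center $z$ and each $l\ge1$, put
\[
e_{z,0}(\zeta)=\chi\Bigl(\frac{\zeta-z}\eta\Bigr)\log|\zeta-z|,\qquad
e_{z,l}(\zeta)=\chi\Bigl(\frac{\zeta-z}\eta\Bigr)\Bigl(\frac{\eta}{4(\zeta-z)}\Bigr)^l .
\]
These functions belong to $\T(K)$, and
$\sum_{l\ge0}\|e_{z,l}\|=O(\eta^{-m-1})$. Let the $\varphi_j$ enumerate all the
functions $c_0\eta^{m+3}e_{z,l}$. For a small constant $c_0>0$ their seminorms
sum to at most one.

If $|w-z|\le\eta/8$ and $\zeta\in K$, then
\[
\log|w-\zeta|=e_{z,0}(\zeta)
-\Re\sum_{l\ge1}\frac1l\Bigl(\frac{4(w-z)}\eta\Bigr)^le_{z,l}(\zeta).
\]
This gives the required bound on each curve $\{d=\eta\}$, with $N=m+3$. The
potential of $\sigma$ is harmonic off $K$ and vanishes at infinity, so the same
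bound holds on $\{d\ge\eta\}$. Given $w$, use the largest of our values $\eta$
with $\eta\le d(w)$.
\end{proof}

In the next two proofs $(q_n)$ is an independent copy of $(p_n)$, defined on a
product space. A prime on a random variable denotes its copy built from
$(q_n)$, and $\E'$ denotes expectation over $(q_n)$ alone.

\begin{proof}[Proof of Theorem~\ref{t2}]
Under {\bf A2}, replace $p_n$ by $(z-c)^n$, with $c\in K$, whenever one of its
zeros lies outside $K$. This affects neither the hypothesis nor the conclusion.
After multiplying $f$ by a cutoff equal to one near $K$, we may assume that $f$
is supported in $\{d<1\}$. By Green's formula and Taylor's theorem,
\begin{equation}\label{green}
f(\zeta)=\frac1{2\pi}\int\log|z-\zeta|\,\Delta f(z)\,dA(z),\qquad
|\Delta f(z)|\le C_m\,d(z)^m\ \text{ for every }m .
\end{equation}
Put $Y_n=L_n^{(k)}(f)-L_n(f)$. Since $p_n^{(k)}$ and $q_n^{(k)}$ have the same
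leading coefficient, $Y_n-Y_n'=\frac1{2\pi}\int(U_k-U_0)\Delta f\,dA$.

Given a continuous seminorm, take the $\varphi_j$ of Lemma~\ref{net} and apply
that lemma to $\sigma=n(\mu_n-\mu_n')$. Together with Lemma~\ref{rate} and
\eqref{green}, it gives
\begin{equation}\label{key}
|Y_n-Y_n'|\le C\,\frac kn\,\sup_j|L_n(\varphi_j)-L_n'(\varphi_j)| ,
\end{equation}
where $C$ depends only on $K$, $f$ and the seminorm.

(a) Take $k=k_n$. The maps $\nu_n=(L_n-L_n')/a_n$ are linear and continuous
from $\T(K)$ to the space $L^0$ of random variables with convergence in
probability. By {\bf A2} they are pointwise bounded. By the Banach--Steinhaus
theorem \cite[Theorem 2.6]{ru} they are equicontinuous. So, given $\epsilon>0$,
there is a continuous seminorm such that $\PP(|\nu_n(\varphi)|>1)\le\epsilon$
for all $n$ whenever $\|\varphi\|\le1$. Use this seminorm in \eqref{key}.

Every sum $\sum_{j\le J}\pm\varphi_j$ has seminorm at most one. For any complex
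numbers $x_1,\dots,x_J$, at least half of the choices of signs give
$|\sum\pm x_j|\ge\max|x_j|$, as one sees by flipping the sign of a largest term.
Averaging over the signs and letting $J\to\infty$, we get
\[
\PP\Bigl(\sup_j|\nu_n(\varphi_j)|>1\Bigr)\le2\epsilon .
\]
As $\epsilon$ is arbitrary, \eqref{key} shows that $n(Y_n-Y_n')/(k_na_n)$ is
tight. Let $\Re m_n$ and $\Im m_n$ be medians of $\Re Y_n$ and $\Im Y_n$. The
inequality $\PP(|X-\operatorname{med}X|>x)\le2\PP(|X-X'|>x)$ for real random
variables completes the proof of (a).

(b) Now the Banach--Steinhaus theorem gives a continuous seminorm with
$\|\bar L_n(\varphi)\|_{L^r}\le a_n\|\varphi\|$ for all $n$ and $\varphi$.
For the corresponding $\varphi_j$,
\begin{equation}\label{tau}
\tau_n=a_n^{-1}\sup_j|\bar L_n(\varphi_j)|\quad\text{satisfies}\quad
\|\tau_n\|_{L^r}\le\sum_j\|\varphi_j\|\le1 .
\end{equation}
By \eqref{key}, $|Y_n-\E Y_n|\le\E'|Y_n-Y_n'|\le C(k/n)a_n(\tau_n+1)$, and (b)
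follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Along a subsequence $\mu_n\to\mu$ a.s., so Lemma~\ref{flow} shows that
$\omega_t$ is well defined. Put $Y_n=L_n^{(k_n)}(f)-L_n(f_t)$. Then
\[
Y_n-Y_n'=\int\bigl[U_{k_n}(z)-U_0(\omega_t(z))\bigr]\,\lambda(dz).
\]
By Proposition~\ref{deb} and \eqref{A4}, each of the two terms in brackets is
bounded in modulus by
\begin{equation}\label{Mbound}
M(d(z)/2)\le(\xi_n+\xi_n')\,a_n\,W(d(z)/2).
\end{equation}
Fixing a realization of $q_n$, we see that $L_n^{(k_n)}(f)$ and $L_n(f_t)$ are
integrable. Moreover $|Y_n-\E Y_n|\le a_n\xi_n\rho_n$, where
\[
\rho_n=\int\frac{\E'|U_{k_n}(z)-U_0(\omega_t(z))|}{a_n\xi_n}\,|\lambda|(dz).
\]
By \eqref{Mbound} the integrand is at most a nonrandom multiple of $W(d(z)/2)$.
In particular $\rho_n$ is bounded by a nonrandom constant.

Consider a realization of $(p_n)$ for which $\mu_n\to\mu$ and $\xi_na_n/n\to0$.
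For each $z$ with $W(d(z)/2)<\infty$, \eqref{transport} and \eqref{Mbound} show
that the integrand is $O(\varepsilon_n+\xi_na_n/n)$. Here we use that
$\varepsilon_n$, $C$ and $n_0$ in Lemma~\ref{flow} do not depend on $q$. So
$\rho_n\to0$ by dominated convergence. This proves the almost sure statement.

In general, $\mu_n\to\mu$ and $\xi_na_n/n\to0$ in probability. Passing to
subsequences shows that $\rho_n\to0$ in probability, hence in $L^2$. Then
$\E\xi_n\rho_n\to0$ by the Cauchy--Schwarz inequality.

Finally, assume {\bf A3} with $r=2$. Lemma~\ref{net} for
$\sigma=n(\mu_n-\E\mu_n)$, together with \eqref{tau}, gives \eqref{A4} with
$\xi_n=1+C\tau_n$ and $W(\eta)=\max\{1,\eta^{-N}\}$. By \eqref{green}, every
$f\in\T(K)$ is admissible, with $\lambda=\frac1{2\pi}\Delta f\,dA$ after the
cutoff.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{wig}]
We use three known facts. The measures $\mu_n$ converge in probability to the
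semicircle law on $[-2,2]$. For some $R>2$, the probability of an eigenvalue
outside $K=[-R,R]$ is exponentially small in $n$ \cite[Section 4.4]{ve}.
Lastly, for real $\varphi\in C_c^\infty(\R)$ with
$\varphi(2\cos\theta)=\sum_m\gamma_m\cos m\theta$, the sequence
$\bar L_n(\varphi)$ has bounded variance and is asymptotically normal with
variance
\begin{equation}\label{var}
\frac12\sum_{m\ge1}m\gamma_m^2+\frac{\kappa_4}2\gamma_2^2 ;
\end{equation}
see \cite{lp,sh}.

Replace $p_n$ by $z^n$ when an eigenvalue lies outside $K$. For bounded test
functions this changes each statistic by $o(1)$ in $L^2$. Then {\bf A3} holds
with $r=2$ and $a_n=1$, so Theorem~\ref{t3} gives
$\bar L_n^{(k_n)}(f)-\bar L_n(f_t)\to0$ in $L^1$. We may take $\lambda$, and
hence $f_t$, to be real. Since $d(\omega_t(z))\ge d(z)$, the bound in
\eqref{green} permits differentiation under the integral that defines $f_t$.
Thus $f_t$ is smooth on $K$ and extends to a function in $C_c^\infty(\R)$.

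It remains to find its coefficients. Put $s=\sqrt{1-t}$, $\omega=\omega_t(z)$
and $g=g(\omega)$. For the semicircle law, $|g|<1$, $\omega=g+1/g$ and
$\int|\omega-\zeta|^{-2}d\mu=|g|^2/(1-|g|^2)$. So \eqref{contr} gives $|g|<s$,
and \eqref{sub} gives $z=g+s^2/g$. Therefore
\begin{align*}
\log|\omega-2\cos\theta|&=-\log|g|-2\Re\sum_{m\ge1}g^m\,\frac{\cos m\theta}m,\\
\log|z-2s\cos\theta|&=\log\frac{s^2}{|g|}-2\Re\sum_{m\ge1}\Bigl(\frac gs\Bigr)^m\frac{\cos m\theta}m .
\end{align*}
Integrating against $\lambda$, we see that for $m\ge1$ the $m$th cosine
coefficient of $f_t(2\cos\theta)$ is $s^m\beta_m$. Substitute this in
\eqref{var}.
\end{proof}

\begin{remark}
Theorem~\ref{t1}(a) contains the almost sure comparison on which
\cite[Theorem 1]{hc} rests. For $C_0>0$ the test functions used there are
holomorphic near the strip $|\Im z|\le C_0$, with $f$ and $f'$ bounded on it.
The convex hull of the zeros has perimeter at most $2\pi\max_j|Z_j^{(n)}|$, so
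\[
|L_n(f)-L_n^{(k)}(f)|\le C_f\,k\,\bigl(1+\max_j|Z^{(n)}_j|\bigr).
\]
For $C_0=0$ this follows from interlacing. Under their hypotheses the right side
is $o(a_n)$ a.s., and their remaining condition on $a_n$ serves only to replace
$a_n$ by $a_{n-k}$.

We have not used the trace identity of \cite[Section 2]{hc}. Its derivation
relies on $\operatorname{Tr}e^{A+B}=\operatorname{Tr}(e^Ae^B)$, which can fail
when $AB\ne BA$. For the zeros $0,1,-1$ the identity would read
$2\cos(t/\sqrt3)-2\cos t=\frac23t\sin t$, which is false.
\end{remark}

\begin{remark}
Assumption {\bf A4} can be checked for unbounded zeros. Let $K$ be the strip
$|\Im z|\le C_0$, and let $Z^{(n)}_j=Z_j$ be i.i.d.\ in $K$ with
$\E|Z_1|<\infty$. Let $f$ be holomorphic and area integrable for
$|\Im z|<C_0+4\eta$, where $\eta>0$. Multiply $f$ by a smooth function of
$\Im z$ that equals one for $d\le2\eta$ and zero for $d\ge3\eta$. Green's
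formula then shows that $f$ is admissible for the weight $W$ that equals $1$ on
$[\eta,\infty)$ and $\infty$ elsewhere.

On the two lines $d(z)=\eta$, the functions $\ell(\cdot,Z_j)$ are i.i.d.\
elements of the Sobolev space $H^1$. By Plancherel's theorem their squared
norms are $O(1+|Z_j|)$. The Sobolev embedding and the maximum principle for
bounded harmonic functions in a half-plane give \eqref{A4} with $a_n=\sqrt n$.
With $a_n=\sqrt{n\log\log n}$, the bounded law of the iterated logarithm in
Hilbert space \cite[Chapter 8]{lt} gives in addition $\sup_n\xi_n<\infty$ a.s.
By Theorem~\ref{t3}, the central limit theorem and the law of the iterated
logarithm for $\bar L_n(f)$ therefore hold unchanged for
$\bar L_n^{(k_n)}(f)$, for every $k_n=o(n)$.
\end{remark}

\end{document}
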